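# MULTIPLE SHRINKAGE, SKOROKHOD'S PROBLEM AND STAR-SHAPED DOMAINS

Claude

*Autonomous unpublished manuscript*

Evans and Stark considered shrinkage towards one point in a $d$-dimensional shift model, $d\ge3$, whose error has finite variance and is distributed as a stopped Brownian motion. We determine how far their conclusion extends to adaptive combinations of estimators that shrink towards different points. If the error has tail $O(r^{-5})$, then one choice of the two tuning constants gives domination under quadratic loss for all configurations of targets. An example shows that no weaker tail bound suffices, even for two targets and whatever the sample size. We also characterize the errors for which the constant in the denominator of the shrinkage factor may be left arbitrary. The exit distribution of a bounded regular domain has this property if and only if the domain is star-shaped about the starting point.

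*AMS subject classifications.* Primary 62C15, 62F10; secondary 31B15, 60G40.

*Key words and phrases.* Balayage, Brownian motion, harmonic measure, multiple shrinkage, quadratic loss, superharmonic function.

Suppose that we observe $X=\theta+Z$, where $Z$ is a zero-mean error in $\mathbf R^d$, $d\ge3$, and estimate $\theta$ under quadratic loss. Stein (1956) found that $(1-a/(b+|X|^2))X$ improves on $X$ for standard normal errors when $a$ is small and $b$ is large. Inadmissibility for general errors with enough moments goes back to James and Stein (1961) and Brown (1966). Evans and Stark (1996) asserted that $b=1$ will do, with $a$ small, for every nonzero error of finite variance such that

$$\mathbf E[|Z+\theta|^{2-d}]\le|\theta|^{2-d}\qquad\text{for all }\theta\in\mathbf R^d.\tag{1}$$

By Rost (1971), (1) describes the distributions of Brownian motion at randomized stopping times. Fathi, Goldstein, Reinert and Saumard (2022) pointed out a flaw in the integration by parts used by Evans and Stark. The assertion just quoted is nevertheless true (Remark 1). It is thus natural to ask how much more of the normal theory holds under (1).

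Stein (1981) showed that every positive superharmonic function yields a minimax estimator in the normal case. George (1986) used the fact that such functions can be added to shrink towards several targets at once; see Bhagwat, Strawderman and George (2026) for recent work on the normal problem. For the estimators above, George's construction takes the following form. Given $b>0$ and a finite measure $\nu\ne0$ of targets, put

$$h_b(x)=(b+|x|^2)^{(2-d)/2},\qquad m=h_b*\nu,\qquad \nu_x(dv)=\frac{h_b(x-v)\,\nu(dv)}{m(x)},$$

and, for $a>0$,

$$\delta_{a,b,\nu}(x)=\int\Big[v+\Big(1-\frac a{b+|x-v|^2}\Big)(x-v)\Big]\nu_x(dv)=x+\frac a{d-2}\nabla\log m(x).\tag{2}$$

The estimator of Evans and Stark has $b=1$ and a single target at $0$. For normal errors with covariance $\sigma^2I$, all the estimators (2) with $a\le2(d-2)\sigma^2$ dominate $X$.

We show that (1) does not suffice for two targets, and we find what must be added. If $b$ may be taken large, the answer is a tail bound with sharp exponent $5$ in every dimension. If $b$ is to be arbitrary, the answer is the condition

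$$r\mapsto\mathbf E[|rZ+\theta|^{2-d}]\ \text{ is nonincreasing on }[0,\infty)\text{ for all }\theta\in\mathbf R^d,\tag{3}$$

of which (1) is the comparison between $r=0$ and $r=1$. Allowing every $b$ amounts to keeping $b=1$ and allowing every rescaling of $Z$, an operation that preserves (1).

Let $\Gamma(x)=c_d|x|^{2-d}$ be the fundamental solution of $-\Delta$. We replace the identity of Evans and Stark by an integration by parts for gradient fields, with kernel

$$K(x)=\mathbf E[Z\cdot\nabla\Gamma(x-Z)].\tag{4}$$

This is defined almost everywhere and belongs to $L^1+L^\infty$. For a spherically symmetric density $p(|x|)$, it equals $\int_{|x|}^\infty rp(r)\,dr$. In that case the identity, and the sufficiency half of part (iv) below, come from Berger (1975); see Lemma 3.4 and Theorem 3.2 of Brandwein and Strawderman (2012). Without symmetry, Fathi, Goldstein, Reinert and Saumard (2022) use matrix-valued Stein kernels to obtain sufficient conditions for a single target. The kernel (4) is scalar and exists for singular errors as well, and its sign supplies the necessary conditions.

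We say that an estimator is *as good as* $X$ if its risk is at most $\mathbf E[|Z|^2]$ at every $\theta$, and that it *dominates* $X$ if the inequality is strict at every $\theta$.

**THEOREM.** *Let $d\ge3$. All errors $Z$ below take values in $\mathbf R^d$ and satisfy $\mathbf E[Z]=0$ and $0<\sigma^2=\mathbf E[|Z|^2]/d<\infty$.*

(i) *Suppose that (1) holds and $\mathbf P\{|Z|>r\}=O(r^{-5})$. For each $a\in(0,2(d-2)\sigma^2)$ there is a $b_0$ such that $\delta_{a,b,\nu}$ dominates $X$ for all $b\ge b_0$ and all $\nu$. If $a>2(d-2)\sigma^2$, then no estimator (2) with a single target is as good as $X$.*

(ii) *Let $L$ be any positive function with $L(r)\to\infty$ as $r\to\infty$. There is an error $Z$ that satisfies (1) and $\mathbf P\{|Z|>r\}=O(L(r)r^{-5})$ and has the following property. For each $b>0$ there is a two-point measure $\nu$ such that, for every $a>0$, the risk of $\delta_{a,b,\nu}$ at $\theta=0$ exceeds that of $X$. For every $n$, the average of $n$ independent copies of $Z$ has the same property.*

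(iii) *The following are equivalent:*

- (a) *condition (3) holds;*
- (b) *for each $b>0$ and each compactly supported $\nu$, $\delta_{a,b,\nu}$ dominates $X$ for all sufficiently small $a>0$;*
- (c) *for each $b>0$ and each two-point $\nu$, $\delta_{a,b,\nu}$ is as good as $X$ for some $a>0$.*

*Suppose that $Z$ is the exit position of Brownian motion started at $0$ from a bounded domain $D\ni0$ that is regular for the Dirichlet problem. Then these conditions hold if and only if $D$ is star-shaped about $0$.*

(iv) *Fix $a>0$. The estimator $\delta_{a,b,\nu}$ is as good as $X$ for all $b>0$ and all two-point $\nu$ if and only if $Z$ has a density $p$ with*

$$ap\le2(d-2)K\quad\text{almost everywhere}.$$

*In that case $\delta_{a,b,\nu}$ dominates $X$ for all $b>0$ and all $\nu$.*

**PROOF.** We begin with calculations common to all four parts. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$. Write $\delta_{a,b,\nu}(x)=x-ag(x)$. The risk of this estimator minus that of $X$ is

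$$\Lambda(\theta)=a^2\mathbf E[|g(\theta+Z)|^2]-2a\mathbf E[Z\cdot g(\theta+Z)].\tag{5}$$

Let $\mu$ be the distribution of $Z$, and put $G=\Gamma-\Gamma*\mu$. Then $\Delta G$ is $\mu$ minus the unit mass at $0$, and (1) says that $G\ge0$. Since $\Gamma$ is homogeneous of degree $2-d$,

$$K=-x\cdot\nabla G-(d-2)G\quad\text{almost everywhere}.\tag{6}$$

Let $f$ be a smooth function such that $\Delta f$ is bounded and $r^{2-d}\int_{B(z,r)}(|\nabla f|^2+|\Delta f|)$ is bounded over all balls $B(z,r)$ with $r\ge1$. We claim that

$$\mathbf E[Z\cdot\nabla f(Z)]=\int K\,\Delta f.\tag{7}$$

Indeed, the difference between $\Gamma$ and the potential of the uniform distribution on $B(0,r)$ vanishes outside that ball, and inside it has gradient $(1-|x|^d/r^d)\nabla\Gamma(x)$. Integrating this difference against $\Delta\nabla f(z+\cdot)$ gives

$$\nabla f(z)=\frac1{|B(z,r)|}\int_{B(z,r)}\nabla f+\int_{B(z,r)}\Big(1-\frac{|x-z|^d}{r^d}\Big)\nabla\Gamma(x-z)\,\Delta f(x)\,dx.$$

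The first term is $O(1/r)$. Summing over dyadic shells shows that $\int|x-z|^{1-d}|\Delta f(x)|\,dx$ is bounded in $z$. Hence $\nabla f(z)=\int\nabla\Gamma(x-z)\Delta f(x)\,dx$, and Fubini's theorem gives (7).

Next put

$$w=w(x,v)=b+|x-v|^2,\qquad\xi=\frac{x-v}w,\qquad M_j(x)=\int w^{-j/2}\,\nu_x(dv).$$

Then $g=\int\xi\,d\nu_x$ and $|g|\le M_1\le b^{-1/2}$. From $\Delta h_b(x)=-d(d-2)b(b+|x|^2)^{-2}h_b(x)$, we obtain

$$Q:=\operatorname{div}g=(d-2)|g|^2+d\,b\,M_4>0.\tag{8}$$

As $g$ is a gradient, $\Delta g=\nabla Q$. The rule $\nabla\int F\,d\nu_x=\int[\nabla F-(d-2)(\xi-g)F]\,d\nu_x$ and Hölder's inequality give

$$|\nabla g|\le CM_2,\qquad|\nabla Q|\le C(|g|M_2+bM_5).\tag{9}$$

Since $M_2^2\le M_4$ and $M_5\le b^{-1/2}M_4$, it follows that

$$|\nabla Q|\le Cb^{-1/2}Q,\qquad\big|\Delta|g|^2\big|\le Cb^{-1}Q.\tag{10}$$

For a smooth cutoff function $\chi$, (8) gives $\int\chi^2Q=-2\int\chi\nabla\chi\cdot g\le2(\int|\nabla\chi|^2)^{1/2}(\int\chi^2Q)^{1/2}$. Therefore

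$$\int_{B(z,r)}Q\le Cr^{d-2}\qquad\text{for all }z\text{ and all }r>0.\tag{11}$$

In particular, (7) applies to the translates of $\log m$, and

$$\mathbf E[Z\cdot g(\theta+Z)]=\int K(z)Q(\theta+z)\,dz.\tag{12}$$

Finally, fix $v\in\mathbf R^d$ and $\lambda>0$. Let $\nu$ have mass $1$ at $v$ and mass $\lambda|v'|^{d-2}$ at $v'$. As $v'\to\infty$, the field $g$ converges boundedly and pointwise to $\gamma_{b,\lambda}(\cdot-v)$, where

$$\gamma_{b,\lambda}=-\frac{\nabla h_b}{(d-2)(h_b+\lambda)}.\tag{13}$$

As $\lambda\to\infty$, the field $\lambda\gamma_{b,\lambda}$ converges boundedly to $-\nabla h_b/(d-2)$. The function

$$\kappa_b(x)=-c_d\Delta h_b(x)=c_d\,d(d-2)\,b\,(b+|x|^2)^{-(d+2)/2}$$

is a probability density with $\Gamma*\kappa_b=c_dh_b$, and (7) gives

$$-c_d\mathbf E[Z\cdot\nabla h_b(Z-v)]=(K*\kappa_b)(v).\tag{14}$$

If this number is negative, then $\mathbf E[Z\cdot g(Z)]<0$ for suitable $\lambda$ and $v'$. By (5),

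$$(K*\kappa_b)(v)<0\ \Longrightarrow\ \text{for some two-point }\nu,\ \ \Lambda(0)>0\text{ for all }a>0.\tag{15}$$

(i) The main step is the following estimate, which is uniform in $\nu$:

$$\int_{|z|>\sqrt b}|z|^{-d-2}|\nabla Q(z)|\,dz\le Cb^{-3/2}Q(0).\tag{16}$$

By scaling, it is enough to prove this for $b=1$. Normalize $\nu$ so that $m(0)=1$, and put $s=s(v)=(1+|v|^2)^{1/2}$. Then $\nu(dv)=s^{d-2}\nu_0(dv)$. Let $t=(2M_4(0))^{-1/4}$. By (10) and (11), applied to dyadic shells, the region $|z|>t$ contributes at most $Ct^{-4}\le CQ(0)$ to (16).

Now fix $z$ with $1<|z|\le t$. Markov's inequality gives $\nu_0\{s\ge t\}\ge1/2$, and $w(z,v)^{1/2}\le2s$ when $s\ge t$. Thus

$$m(z)\ge2^{1-d},\qquad\nu_z(dv)\le Cs^{d-2}w^{(2-d)/2}\,\nu_0(dv).\tag{17}$$

Call a target $v$ *near* if $s\le2|z|$, and *far* otherwise. Split $M_j(z)=N_j+F_j$ into its near and far parts, and let $g^*$ be the far part of $g(z)$.

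Near targets have $1\le w^{1/2}\le3|z|$. Together with Hölder's inequality, this gives

$$N_1\le9|z|^2N_3,\qquad N_2\le3|z|N_3,\qquad N_1N_2\le N_3,\qquad N_5\le N_3.$$

Far targets have $s/2\le w(y,v)^{1/2}\le2s$ for every $y$ on the segment from $0$ to $z$. Hence, by (17) and (8),

$$F_2\le C\min\{|z|^{-2},Q(0)^{1/2}\},\qquad F_5\le CQ(0),\qquad|g^*|\le C|z|^{-1}.$$

We need a second bound on $g^*$ that retains the cancellation between targets. We have

$$m(z)g^*=\int_{\rm far}(z-v)\,w(z,v)^{-d/2}s^{d-2}\,\nu_0(dv).$$

Keep the set of far targets fixed and replace $z$ by $0$ in the integrand. By the mean value theorem, the integral changes by at most $C|z|M_2(0)$. The resulting integral differs from $g(0)$ by at most $\int_{\rm near}s^{-1}d\nu_0\le2|z|M_2(0)$. So

$$|g^*|\le C(|g(0)|+|z|M_2(0))\le C|z|Q(0)^{1/2}.$$

Substituting these bounds in (9) yields

$$|\nabla Q(z)|\le C\big[(N_1+|g^*|)(N_2+F_2)+N_5+F_5\big]\le C\big[N_3+|z|Q(0)\big].$$

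The term $|z|Q(0)$ contributes at most $CQ(0)$ to (16). For the other term, use (17) and the fact that $|z|\ge s/2$ for near targets:

$$\int_{1<|z|\le t}|z|^{-d-2}N_3\,dz\le C\int s^{-4}\int(1+|z-v|^2)^{-(d+1)/2}\,dz\,\nu_0(dv)\le CM_4(0).$$

This proves (16).

We now use the hypotheses on $Z$. Let $C'$ denote constants that may depend on $a$ and $\mu$, but not on $b$ or $\nu$. The average of $G$ over the sphere of radius $r$ about $0$ is $c_d\mathbf E[(r^{2-d}-|Z|^{2-d})_+]$. Integrating in $r$ gives $\int G=\sigma^2/2$. Also, $G$ is nonnegative and is subharmonic away from $0$. Bound $G(z)$ by its average over $B(z,|z|/2)$, and enlarge this ball to a shell about $0$, to get

$$G(z)\le C|z|^{2-d}\,\mathbf P\{|Z|>|z|/2\}\le C'|z|^{-d-3}.\tag{18}$$

In particular, $\int|z|G(z)\,dz<\infty$.

The identity $\mathbf E[f(Z)]-f(0)=\int G\,\Delta f$ holds for smooth $f$ of compact support. By a cutoff, it extends to smooth $f$ for which $f$, $\nabla f$ and $\Delta f$ grow at most linearly. Taking $f=|g|^2$ and then $f(z)=z\cdot g(z)$, we find that

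$$\mathbf E[|g(Z)|^2]\le\frac{Q(0)}{d-2}+\frac Cb\int GQ,\qquad\mathbf E[Z\cdot g(Z)]=2\int GQ+\int G\;z\cdot\nabla Q.$$

By (10), $|\log(Q(z)/Q(0))|\le C|z|/\sqrt b$. Consequently,

$$\int GQ\ge\Big(\frac{\sigma^2}2-\frac{C'}{\sqrt b}\Big)Q(0),\qquad\int_{|z|\le\sqrt b}G\,|z|\,|\nabla Q|\le\frac{C'}{\sqrt b}Q(0).$$

By (16) and (18), the integral of $G|z||\nabla Q|$ over $|z|>\sqrt b$ is at most $C'b^{-3/2}Q(0)$. Thus, for all $b$ beyond a threshold that does not depend on $\nu$,

$$\Lambda(0)\le aQ(0)\Big(\frac a{d-2}-2\sigma^2+\frac{C'}{\sqrt b}\Big).$$

If $a<2(d-2)\sigma^2$, this is negative for large $b$. Translating $\theta$ is the same as translating $\nu$, so the first assertion follows.

For the second, we may take $g(x)=x/(b+|x|^2)$. Choose a unit vector $e$ with $\mathbf E[(Z\cdot e)^2]\ge\sigma^2$, and let $\theta\to\infty$ along $e$. The variable $|\theta|^2Z\cdot(g(\theta+Z)-g(\theta))$ tends to $|Z|^2-2(Z\cdot e)^2$. Treating $|Z|\le|\theta|/2$ and $|Z|>|\theta|/2$ separately shows that it is bounded by a multiple of $|Z|^2+|Z|^3$. Dominated convergence and Fatou's lemma now give $\liminf|\theta|^2\Lambda(\theta)\ge a(a-2(d-2)\sigma^2)>0$.

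(ii) We shall mix distributions that resemble the exit distribution of a large ball with a small hole. Let $\rho\ge1$, $R\ge2\cdot3^d\rho$ and $y=Re_1$, and define

$$H(x)=|x|^{2-d}-(4R)^{2-d}\big(1+\rho^{d-2}|x-y|^{2-d}\big).$$

The function $c_dH_+$ is subharmonic away from $0$, vanishes outside $B(0,4R)$, and near $0$ differs from $\Gamma$ by a harmonic function. Its Laplacian is therefore a positive measure $\mu^\circ$, carried by $\{|x|\le4R\}$, minus the unit mass at $0$. Testing against affine functions shows that $\mu^\circ$ is a probability measure with mean zero. Moreover, $\Gamma-\Gamma*\mu^\circ=c_dH_+$, so $\mu^\circ$ satisfies (1). By (6), its kernel is

$$K^\circ(x)=c_d(d-2)(4R)^{2-d}\Big(1-\rho^{d-2}\,\frac{y\cdot(x-y)}{|x-y|^d}\Big)\mathbf 1\{H(x)>0\}.$$

Where $H>0$, we have $|x-y|>\rho|x|/(4R)$, and hence $|x-y|\ge\rho/8$. Put $v=y+2\rho e_1$. On $B(v,\rho)$ we have $|x|<2R$ and $\rho\le(x-y)\cdot e_1\le|x-y|\le3\rho$; in particular, $H>0$ there. It follows that

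$$|K^\circ|\le\frac{CR^{3-d}}\rho,\qquad\int|K^\circ|\le CR^2,\qquad K^\circ\le-\frac{cR^{3-d}}\rho\ \text{ on }B(v,\rho).\tag{19}$$

Choose $R_k\ge2\cdot3^dk$, $k\ge1$, such that $R_{k+1}\ge8kR_k$ and $L(r)\ge(k+1)^2$ for all $r\ge R_k$. Let $\mu_k$, $K_k$ and $v_k$ be the objects just constructed for $R=R_k$ and $\rho=k$. Set

$$\mu=\sum_k\varepsilon_k\mu_k,\qquad\varepsilon_k=Ak^2R_k^{-5},$$

where $A$ makes the total mass $1$. Then $\mu$ satisfies (1) and has mean zero. It has finite variance because $\sum\varepsilon_kR_k^2<\infty$. For $4R_{k-1}\le r<4R_k$,

$$\mathbf P\{|Z|>r\}\le\sum_{j\ge k}\varepsilon_j\le2\varepsilon_k\le2\cdot4^5A\,L(r)r^{-5}.$$

Fix $n\ge1$ and $b>0$, and let $S_n$ be the sum of $n$ independent copies of $Z$. Rescaling only changes the parameters in (2), so we may treat $S_n$ in place of the average. By (4), the kernel of $S_n$ is $nK*\mu^{*(n-1)}$. Let $q$ be the probability density $\mu^{*(n-1)}*\kappa_b$. In view of (15), it suffices to show that

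$$(K*q)(v_k)=\sum_j\varepsilon_j(K_j*q)(v_k)<0\quad\text{for large }k.\tag{20}$$

Put $\beta_k=\varepsilon_kR_k^{3-d}/k=AkR_k^{-d-2}$. The mass that $q$ gives to $B(0,k)$ tends to $1$. By (19), the term $j=k$ is therefore at most $-c\beta_k/2$ for large $k$. The terms with $j>k$ total at most $C\sum_{j>k}\beta_j=o(\beta_k)$.

For $j<k$, the kernel $K_j$ vanishes outside $B(0,R_k/2)$. These terms thus total at most

$$C\Big(\sum_j\varepsilon_jR_j^2\Big)\sup_{|x|\ge R_k/2}q(x).$$

To bound $q(x)=\mathbf E[\kappa_b(x-S_{n-1})]$ for such $x$, condition on the mixture components from which the summands are drawn. If all their indices are below $k$, then $|S_{n-1}|\le4nR_{k-1}\le R_k/4$ for large $k$, and $\kappa_b(x-S_{n-1})=O(R_k^{-d-2})$. The complementary event has probability at most $2n\varepsilon_k$. On it, bound $\kappa_b$ by a multiple of $|\cdot|^{2-d}$ and apply (1) to each summand in turn. The conditional expectation is then $O(R_k^{2-d})$. Hence

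$$\sup_{|x|\ge R_k/2}q(x)=O(R_k^{-d-2})+O(\varepsilon_kR_k^{2-d})=o(\beta_k),\tag{21}$$

which proves (20).

(iii) We first show that (3) is equivalent to $K\ge0$ almost everywhere. For $r>0$, (7) gives

$$\frac d{dr}\mathbf E[h_b(rZ+\theta)]=r\int K(x)\,(\Delta h_b)(rx+\theta)\,dx.$$

If $K\ge0$, this is nonpositive, and (3) follows by monotone convergence as $b\downarrow0$. Conversely, since $c_dh_b=\Gamma*\kappa_b$, condition (3) makes the derivative nonpositive. Taking $r=1$ gives $K*\kappa_b\ge0$ for all $b$. As $b\downarrow0$, $K*\kappa_b\to K$ locally in $L^1$, so $K\ge0$.

By (15), condition (c) also forces $K*\kappa_b\ge0$ for all $b$. Thus (c) implies (a). Clearly (b) implies (c).

Suppose that (a) holds. The kernel $K\ge0$ is not almost everywhere zero, since otherwise $\mathbf E[h_b(Z)]=h_b(0)$ and $Z=0$. If $\nu$ has compact support, then $|x||g(x)|\to1$ as $x\to\infty$. By (8), there are positive constants such that

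$$|g(x)|^2\le\frac{C_1}{1+|x|^2},\qquad Q(x)\ge\frac{c_1}{1+|x|^2}.$$

Chebyshev's inequality for the event $|Z|>|\theta|/2$, and the identity (12), now give

$$\mathbf E[|g(\theta+Z)|^2]\le\frac{C_2}{1+|\theta|^2},\qquad\mathbf E[Z\cdot g(\theta+Z)]\ge\frac{c_2}{1+|\theta|^2},\tag{22}$$

with positive constants that do not depend on $\theta$. So (b) holds, with $a<2c_2/C_2$.

If $Z$ is the exit position from $D$, then $G$ is the Green function of $D$ with pole at $0$. It is positive on $D$ and, by regularity, zero off $D$ [see Port and Stone (1978)]. Likewise,

$$\Gamma(x)-\mathbf E[\Gamma(x-rZ)]=r^{2-d}G(x/r)\tag{23}$$

is the Green function of $rD$. Condition (3) is automatic at $\theta=0$, and otherwise says that (23) is nondecreasing in $r$. If it holds, then the sets $rD$ on which these functions are positive increase with $r$, which means that $D$ is star-shaped about $0$. The converse follows from the monotonicity of the Green function in the domain.

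(iv) Suppose that $ap\le2(d-2)K$. Then (8) and (12) give

$$a\mathbf E[|g(\theta+Z)|^2]\le2(d-2)\int K(z)|g(\theta+z)|^2\,dz<2\mathbf E[Z\cdot g(\theta+Z)],$$

so $\Lambda(\theta)<0$.

Conversely, suppose that $\Lambda\le0$ for all $b$ and all two-point $\nu$. The inequality passes to the limiting fields (13). Fix $\lambda>0$ and write $\gamma=\gamma_{1,\lambda}$. For each $t>0$, the field $t^{-1}\gamma(x/t)$ is again of the form (13). Hence, by (7),

$$a\mathbf E\Big[\Big|\gamma\Big(\frac{Z-v}t\Big)\Big|^2\Big]\le2\int K(x)\,(\operatorname{div}\gamma)\Big(\frac{x-v}t\Big)dx\qquad\text{for all }v.$$

Both $|\gamma|^2$ and $\operatorname{div}\gamma$ are integrable. Multiply by $t^{-d}\phi(v)$, where $\phi\ge0$ is continuous with compact support. Integrate in $v$ and let $t\downarrow0$. Since $K\in L^1+L^\infty$, we get

$$a\,\mathbf E[\phi(Z)]\int|\gamma|^2\le2\Big(\int K\phi\Big)\int\operatorname{div}\gamma.\tag{24}$$

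By the divergence theorem, $\lambda\int\operatorname{div}\gamma$ is the area of the unit sphere. On the other hand, dominated convergence gives

$$\lambda\int\big(\operatorname{div}\gamma-(d-2)|\gamma|^2\big)=\frac1{d-2}\int\frac\lambda{h_1+\lambda}(-\Delta h_1)\to0\qquad\text{as }\lambda\downarrow0.$$

Thus (24) yields $a\mathbf E[\phi(Z)]\le2(d-2)\int K\phi$ for every such $\phi$. This shows both that $Z$ has a density and that the density satisfies the stated bound. $\square$

**REMARK 1.** The failures in parts (ii) and (iii) are caused by the second target: under (1), a single target always gives domination for small $a$. To see this, translate and rescale so that $g(x)=x/(1+|x|^2)$. Let $\alpha$ be the angle between $\hat X=(X,1)$ and $\hat\theta=(\theta,1)$ in $\mathbf R^{d+1}$. Then

$$Z\cdot g(X)=\Big(1-\frac{|\hat\theta|}{|\hat X|}\Big)+\frac{|\hat\theta|}{|\hat X|}(1-\cos\alpha).$$

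The function $(1+|x|^2)^{-1/2}$ is superharmonic and vanishes at infinity, so it is a Newtonian potential. By (1), the first term has nonnegative expectation. The second term is positive unless $Z=0$. After multiplication by $|\theta|^2$, it tends to $(|Z|^2-(Z\cdot e)^2)/2$ as $\theta\to\infty$ with $\theta/|\theta|\to e$. Lines are polar, so (1) prevents a nonzero $Z$ from being carried by a line. Fatou's lemma therefore gives the second bound in (22), and the first holds as before.

The identity used by Evans and Stark cannot be recovered in the same way. Suppose that $\mathbf E[ZF(Z)]=\mathbf E[T\nabla F(Z)]$ for some integrable scalar $T$ and all smooth $F$ of compact support. Taking $F=\partial_j\psi$ and $F=\partial_i\psi$ gives $\mathbf E[Z_i\partial_j\psi(Z)-Z_j\partial_i\psi(Z)]=0$ for all test functions $\psi$, so $Z$ is spherically symmetric. This is why (7) is restricted to gradient fields.

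**REMARK 2.** By Rost's theorem, (3) says that for all $0\le r<r'$, Brownian motion started with the distribution of $rZ$ can be stopped with the distribution of $r'Z$. Embeddings of such scale families on the line were studied by Madan and Yor (2002). The use of radial derivatives of Green functions in connection with star-shaped domains is classical; see Gergen (1931).

The kernel of an independent sum $Z+Z'$ is $K*\mu'+\mu*K'$. Hence (3) is preserved by independent linear combinations, as well as by mixtures. It holds for all spherically symmetric errors, and for sample means of exit positions from bounded convex domains containing $0$. A normal error with covariance $\tau^2I$ has $K=\tau^2p$. If we add to it any independent error satisfying (3), then the sum has $K\ge\tau^2p$. This gives many errors without symmetry to which part (iv) applies for all $a\le2(d-2)\tau^2$.

**REMARK 3.** The gap between (1) and (3) occurs arbitrarily close to the standard normal density $\varphi$. For $\varphi$ we have $G=\varphi|x|^{-2}(1+O(|x|^{-2}))$ and $|\nabla G|=O(\varphi/|x|)$ at infinity. Take a smooth $\chi$ supported in the unit ball, with $0\le\chi\le1=\chi(0)$, and put

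$$\psi(x)=G(x)\,\chi(x-Re_1)\cos(Rx_2).$$

On the support of $\psi$, we have $\varphi-R^2G=O(\varphi/R)$ and $\partial_2G=O(\varphi/R^2)$. Expanding the Laplacian gives $|\Delta\psi|\le C\varphi/R$. For large $R$, then, $p=\varphi-\Delta\psi$ is a smooth density of mean zero with $|p/\varphi-1|\le C/R$, and it equals $\varphi$ outside a unit ball. The function corresponding to $G$ for this density is $G-\psi$. It is nonnegative, vanishes at $Re_1$, and is positive at $(R+1)e_1$. So (1) holds and, by (23), (3) fails.

**REMARK 4.** The condition in part (iv) is also necessary and sufficient for $X+a(d-2)^{-1}\nabla\log m(X)$ to be as good as $X$ for *every* positive superharmonic $m$. Necessity is contained in the theorem. For sufficiency, use the Riesz representation $m=\lambda+|\cdot|^{2-d}*\nu$, where $\lambda\ge0$ and $\nu$ may now be infinite. Let $m_j=\lambda+h_{1/j}*(\nu|_{B(0,j)})$. The estimator built from $m_j$ is as good as $X$, because the constant is the limit of a remote target, as in (13). By dominated convergence, $\nabla\log m_j\to\nabla\log m$ almost everywhere. Since $Z$ has a density, Fatou's lemma completes the argument.

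**REMARK 5.** The exponent $5$ comes from a comparison in (21). A hole at distance $R$, carrying mixture weight $\varepsilon$, makes a negative contribution of order $\varepsilon R^{3-d}$, while the tail of $\kappa_b$ contributes order $R^{-d-2}$. Suppose that $b+|x|^2$ is replaced by $\max\{b,|x|^2\}$ in the shrinkage factor, as it is for positive-part estimators. Then $h_b$ is replaced by the function $h$ with $\nabla\log h=-(d-2)x/\max\{b,|x|^2\}$, and $-\Delta h$ is bounded, nonnegative and compactly supported. Equation (14) still holds by Fubini's theorem, and so does (15), but the first error term in (21) disappears. The proof of (ii) then needs only $\varepsilon_{k+1}/\varepsilon_k\to0$ and $\sum\varepsilon_kR_k^2<\infty$. For these estimators there are thus counterexamples satisfying (1) whose tails decay faster than any prescribed positive decreasing function.
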